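# Bounded Variation of the Lagged Increments of the Optimal n-Step Reward for a Finite Markov Chain with Arbitrary Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the optimal total reward over $n$ steps in a controlled Markov chain with $s$ states and arbitrary control sets. The rewards are bounded from above, and every state has a control with finite reward. Let $d=\operatorname{lcm}(1,\dots,s)$, and let $v$ be the optimal average reward. Without any assumption of compactness, continuity or recurrence, we prove that $F_{n+d}-F_n\to dv$. The second differences of $F_n$ with lag $d^5$ are absolutely summable, with a bound depending only on $s$ and the span of $F_1-F_0$. If $F_n-nv$ is bounded, its first differences with lag $d^{10}$ are also absolutely summable. If the probability of remaining in the current state is bounded away from zero, all the lags can be taken equal to 1.

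**1.** We study a discrete-time controlled Markov chain with $s$ states and arbitrary control sets. Feinberg [1] proved that the lower and upper average reward criteria for such a chain have a common value $v$, and that nonrandomized Markov policies attain it to within any $\varepsilon$. This describes the optimal $n$-step reward $F_n$ only on the average. Here we ask what a further step, or a further fixed number of steps, is worth. Do the increments of $F_n$ converge, and how much can they oscillate?

The known results on increments use either finiteness of the control sets or a solution of the optimality equation. Both make $F_n-nv$ bounded. In the setting of [1] this difference may be unbounded, and the one-step increments need not even be asymptotically periodic (§5). The table summarizes the situation. Throughout the paper

$$d=\operatorname{lcm}(1,2,\dots,s),\qquad r=d^5 .$$

**TABLE. Behavior of the optimal $n$-step reward for a finite state set**

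| Case | Earlier results | Results of this paper |
|---|---|---|
| I. Finite control sets | $F_n-nv$ converges along residue classes modulo $d$ [2]–[4]. The convergence is geometric, with a ratio depending on the model [5]. | The same as in Case II. |
| II. Arbitrary control sets, and the optimality equation with constant gain has a solution | $F_n-nv$ converges along residue classes modulo $d$ [6]. | Let $B=\sup_n\lVert F_n-F_0-nv\rVert$. Along each residue class modulo $r^2$, the sequence $F_n-nv$ has length at most $C(s)B$ (§6). Also $\lVert F_{n+r}-F_n-rv\rVert\le C(s)B/n$ (§3). |
| III. Arbitrary control sets | $\varepsilon$-optimal Markov policies exist [1]. For bounded rewards, $F_n/n\to v$ and the uniform value exists [7]. | $F_{n+d}-F_n\to dv$. The second differences with lag $r$ are absolutely summable, uniformly over all normalized models with $s$ states (§3). |

We know of no earlier proof that the increments converge in Case III, even for compact control sets and continuous data. The constants $C(s)$ do not involve the number of controls or the transition probabilities, so the estimates also add to what is known in Case I.

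If the chain remains in its current state with probability at least $\alpha>0$ under every control, all the results hold with lag 1 (§7). For such chains in Case II, the theory of averaged nonexpansive maps gives $\|F_{n+1}-F_n-v\|=O(n^{-1/2})$, with a constant independent of the dimension [8]. The order $1/n$ has been obtained for finite models by modifying the iteration [9]. We obtain the order $1/n$ for the iteration itself, at the price of a large constant depending on $s$ and $\alpha$.

The proofs rest on the following observation. The concavity of $n\mapsto F_n$, evaluated along an optimally controlled trajectory, is a submartingale. Hence it is almost constant on most short time intervals. Among any $s+1$ consecutive instants the trajectory visits some state twice, and at that state the concavity with lag $d$ must be almost a quarter of the concavity with lag $2d$. Repeating this comparison on all time scales transfers information about $F_n/n$ to the increments. The corresponding assertions for two players are false (§5).

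**2.** We use the model of [1]. The state set is $X=\{1,\dots,s\}$, and $A_x$ is the control set in state $x$. The control $a\in A_x$ gives the reward $q_x(a)\in[-\infty,\infty)$ and leads to the state $z$ with probability $p_x(z|a)$. The rewards are bounded from above, and in every state some control has a finite reward. By Remark 1 of [1], the last condition holds after the states with value $-\infty$ have been removed. The measurability assumptions of [1] are needed only to define general policies.

For $f\in R^s$ put

$$Tf(x)=\sup_{a\in A_x}\Big\{q_x(a)+\sum_z p_x(z|a)f(z)\Big\}. \tag{1}$$

Fix a terminal reward $F_0\in R^s$. The optimal reward over $n$ steps is $F_n=T^nF_0$.

Vector inequalities are understood coordinatewise, and a number is identified with a constant vector. We write $\|f\|=\max_x|f(x)|$ and $\operatorname{sp}f=\max f-\min f$. The operator $T$ is monotone and commutes with the addition of constants. Hence it is nonexpansive.

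For each $f$ there is a stochastic matrix $Q$ such that

$$Tf'\ge Tf+Q(f'-f)\quad\text{for all } f'\in R^s. \tag{2}$$

Its row $x$ is any limit point of the vectors $p_x(\cdot|a)$ along a maximizing sequence in (1).

Call a finite or infinite sequence $U_0,U_1,\dots$ in $R^s$ *admissible* if there are stochastic matrices $Q_t$ such that

$$U_{m+1}-U_{t+1}\ge Q_t(U_m-U_t) \tag{3}$$

for all $m,t$ for which both sides are defined. By (2), the sequence $F_n$ is admissible. Iterating (3) shows that every subsequence $(U_{n+th})_t$ of an admissible sequence is admissible.

For integers $i,j,h\ge1$ put

$$B_t^{ij}=\frac{U_t-U_{t-i}}{i}+\frac{U_t-U_{t+j}}{j},\qquad K_t^h=hB_t^{hh}=2U_t-U_{t-h}-U_{t+h}.$$

It follows from (3) that

$$B^{ij}_{t+1}\le Q_tB^{ij}_t . \tag{4}$$

In particular, $\max_xK^h_t(x)$ does not increase with $t$. Summation by parts gives

$$B_t^{ij}=\sum_{l=1}^{i-1}\Big(1-\frac li\Big)K^1_{t-l}+\sum_{l=0}^{j-1}\Big(1-\frac lj\Big)K^1_{t+l}. \tag{5}$$

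For the sequence $F_n$ we set

$$k_h(n)=\max_x\big(2F_n-F_{n-h}-F_{n+h}\big)^+(x)\quad(n\ge h),\qquad D_n=\min_{f,w\in R^s}\ \max_{0\le t\le n}\|F_t-f-tw\|.$$

Thus $k_h(n)$ is nonincreasing in $n$, and $D_n$ is nondecreasing.

The letter $C$ denotes constants depending only on $s$, which may change from line to line. In §§3 and 4 they are bounded by a fixed polynomial in $d$.

**3. Theorem 1.** *Under the assumptions of §2, with $r=d^5$,*

$$\sum_{n\ge r}\|F_{n+r}-2F_n+F_{n-r}\|\le C\operatorname{sp}(F_1-F_0).$$

**Corollary 1.** *The limit $v=\lim F_n/n$ exists, and $F_{n+d}-F_n\to dv$. If $F_0=0$, then*

$$\sum_{n\ge1}\Big\|\frac{F_{n+r}}{n+r}-\frac{F_n}{n}\Big\|\le C\operatorname{sp}F_1 .$$

Theorem 1 will be derived from a local one-sided estimate.

**Theorem 2.** (a) *For $n\ge 6r$,*

$$F_{n+r}-2F_n+F_{n-r}\ge -\,C\,D_n/n^2 .$$

(b) *$k_d(n)\to0$ as $n\to\infty$.*

**Corollary 2.** *For every $w\in R^s$ and every $n\ge12r$,*

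$$\|F_{n+r}-F_n-rw\|\le\frac Cn\max_{0\le t\le2n}\|F_t-F_0-tw\| .$$

With $w=v$, this bounds the error of the increments by the error of the averages.

REMARK 1. The lag $d$ in Corollary 1 is the smallest one that serves all models with $s$ states. Indeed, deterministic cycles of lengths $1,\dots,s$ show that such a lag must be divisible by each of these numbers. In Theorem 2(a) the lag $d$ does not suffice (§5). We do not claim that the exponent 5 is the best possible, and we do not know whether Theorem 1 holds with lag $d$.

REMARK 2. The proofs of Theorem 2(a) and Corollary 2 use only (3). These assertions therefore hold for every infinite admissible sequence.

In the rest of this section Theorem 2 is taken as known.

**Lemma 1.** *Let $u_{-m},\dots,u_m$ be real numbers with $|u_i|\le D$. Suppose that $2u_i-u_{i-1}-u_{i+1}\le\kappa$ for $|i|<m$, where $\kappa\ge0$. Then $|u_1-u_0|\le 2D/m+m\kappa$.*

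PROOF. Each of the $m$ increments between $u_0$ and $u_m$ is at least $u_1-u_0-m\kappa$, and their sum is at most $2D$. Each of the $m$ increments between $u_{-m}$ and $u_0$ is at most $u_1-u_0+m\kappa$, and their sum is at least $-2D$. ∎

PROOF OF COROLLARY 2. Denote the maximum on the right by $E$. Apply Lemma 1 with $m=\lfloor n/(2r)\rfloor$ and $D=E$ to

$$u_i=\big(F_{n+ir}-F_0-(n+ir)w\big)(x).$$

The indices $n+ir$ lie between $n/2\ge6r$ and $2n$. By Theorem 2(a) we may therefore take $\kappa=CE/n^2$. ∎

The next lemma controls $F_n$ on large time scales. The use of the variation of discounted values for this purpose comes from Mertens and Neyman [10], and inequality (7) below is due to Neyman [11].

**Lemma 2.** *Let $F_0=0$ and $0\le F_1\le1$. There are vectors $u_n$ and a nondecreasing sequence $E_n$, $n\ge1$, such that*

$$\sum_n\|u_{n+1}-u_n\|\le3s^2,\qquad\sum_n E_n/n^2\le3s^2,\qquad\|F_t-tu_n\|\le E_n\quad(0\le t\le n).$$

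PROOF. Let $u_n$ be the fixed point of the contraction $f\mapsto T((n-1)f)/n$ of the cube $[0,1]^s$.

Fix $n$. Choose $Q$ as in (2) for $f=(n-1)u_n$, and put $M_t=tI-(t-1)Q$ for $t\ge1$. The matrix $M_t$ preserves constants and has a nonnegative inverse. By (2), $M_tu_t\ge M_nu_n$, that is,

$$M_t(u_t-u_n)\ge(n-t)(I-Q)u_n. \tag{6}$$

Let $e=u_n-u_{n+1}$, and suppose that $\mu=\max e=e(y)$ is positive. For $t<n$ put $b=(u_t-u_n)/(n-t)$. Applying (6) at $t$ and at $n+1$ gives $M_tb\ge M_{n+1}e$. Since $tM_{n+1}=(n+1)M_t-(n+1-t)Q$ and $\mu-e\ge0$, we obtain

$$M_t(\mu-b)\le M_{n+1}(\mu-e)\le\frac{n+1}{t}M_t(\mu-e).$$

Multiplying by $M_t^{-1}$ and evaluating at $y$ shows that $b(y)\ge\mu$. Thus $u_t(y)\ge u_n(y)$ for all $t\le n$. Consequently the running minimum $\min_{t\le n}u_t(y)$ falls by $\mu$ when $n$ is replaced by $n+1$.

There are $s$ running minima, and each falls by at most 1 in total. Hence $\sum_n\max_x(u_n-u_{n+1})^+(x)\le s$. Every coordinate of $u_n$ therefore has total fall at most $s$ and total rise at most $s+1$. This proves the first inequality.

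Put $\delta_l=\|u_{l+1}-u_l\|$ and $E_n=\sum_{l<n}l\delta_l$. Then $\sum E_n/n^2\le\sum\delta_l$. Since $T$ is nonexpansive,

$$\|F_{t+1}-(t+1)u_{t+1}\|\le\|F_t-tu_t\|+t\delta_t .$$

As $F_1=u_1$, it follows that

$$\|F_t-tu_t\|\le E_t. \tag{7}$$

It remains to note that $t\|u_t-u_n\|\le E_n-E_t$ for $1\le t\le n$. ∎

PROOF OF THEOREM 1. Let $\sigma=\operatorname{sp}(F_1-F_0)$ and $c=\min(F_1-F_0)$. If $\sigma=0$, then $F_n=F_0+nc$ and there is nothing to prove. Otherwise $(F_n-F_0-nc)/\sigma$ is the optimal reward in a model with the same transitions and the rewards

$$\sigma^{-1}\Big(q_x(a)+\sum_zp_x(z|a)F_0(z)-F_0(x)-c\Big).$$

We may thus assume that $F_0=0$ and $0\le F_1\le1$. Then $0\le F_{n+1}-F_n\le1$ for all $n$.

Put $G_n=F_{n+r}-F_n$, so that $0\le G_n\le r$. We have $k_r(n)\le r$ for all $n\ge r$, and $D_n\le E_n$ by Lemma 2. Theorem 2(a) gives

$$\sum_{n\ge r}k_r(n)\le5r^2+C\sum_nE_n/n^2\le C.$$

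For each $x$, the partial sums of $\sum_{n\ge r}(G_{n-r}-G_n)(x)$ telescope and are at most $r^2$ in absolute value. The positive terms of this series have sum at most $\sum k_r(n)$. Hence the sum of the absolute values is at most $2\sum k_r(n)+r^2$. Summing over $x$ completes the proof. ∎

PROOF OF COROLLARY 1. We keep the same normalization. By Lemma 2, $u_n$ has a limit $v$ and $E_n/n\to0$. Hence $F_n/n\to v$, and Corollary 2 gives $F_{n+r}-F_n\to rv$.

An increment with lag $r$ is a sum of $r/d$ consecutive increments with lag $d$. By Theorem 2(b), each of these is at least the preceding one minus $o(1)$. Therefore

$$\frac dr(F_n-F_{n-r})-o(1)\le F_{n+d}-F_n\le\frac dr(F_{n+r}-F_n)+o(1),$$

and $F_{n+d}-F_n\to dv$.

Finally, for any $w$,

$$\frac{F_{n+r}}{n+r}-\frac{F_n}{n}=\frac{n(G_n-rw)-r(F_n-nw)}{n(n+r)}.$$

Take $w=u_{2n}$. For $n\ge12r$, Corollary 2 and Lemma 2 bound the norm of this expression by $CE_{2n}/n^2$, and these bounds have sum at most $C$. Each of the remaining terms is at most 1. ∎

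REMARK 3. The vector $v$ is the common value of the two criteria in [1], also when the rewards are unbounded from below. That value is clearly at most $v$. By Corollary 1 of [1], it suffices to approach $v$ for the upper criterion.

Since $v$ does not depend on $F_0$, we may assume that $F_0=0$ and $0\le F_1\le1$. For $n=2^j$ put $w_j=u_{3n}$ and $\eta_j=(E_{3n}+1)/n$. Then $\sum\eta_j<\infty$. Choose an $n$-step Markov policy that is within 1 of optimal for the terminal reward $F_n$. Its total reward $b$ (without the terminal reward) and its $n$-step transition matrix $Q$ satisfy

$$b+QF_n\ge F_{2n}-1,\qquad b\le F_n,\qquad b+QF_{2n}\le F_{3n}.$$

By Lemma 2, these inequalities give $\|Qw_j-w_j\|\le4\eta_j$ and $b\ge n(w_j-6\eta_j)$. Use these policies in succession for $j=i,i+1,\dots$. At the end of every block the expected average reward is at least

$$w_i-\sum_{j\ge i}\big(10\eta_j+\|w_{j+1}-w_j\|\big),$$

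which tends to $v$ as $i\to\infty$.

**4.** We now prove Theorem 2. The main step compares the lags $d$ and $2d$.

**Lemma 3.** *Let $U_0,\dots,U_L$ be admissible, where $L\ge100d$. Suppose that $K^1_t\le\kappa$ for $0<t<L$, where $\kappa\ge0$. Suppose also that $\|U_t-f-tw\|\le D$ for some $f,w$ and all $t$. Then*

$$\max_xK^d_{L-d}(x)\le\frac14\max_xK^{2d}_{2d}(x)+\frac{C}{\sqrt L}\Big(\kappa+\frac D{L^2}\Big).$$

We first deduce the theorem. Apply the lemma to $U_t=F_{n+th}$ and use the monotonicity of the functions $k_h$. For $n\ge2dh$ and $L\ge100d$ this gives

$$k_{dh}(n+Lh)\le\frac14k_{2dh}(n)+\frac C{\sqrt L}\Big(k_h(n)+\frac{D_{n+Lh}}{L^2}\Big). \tag{8}$$

PROOF OF THEOREM 2. (a) Fix an integer $N\ge1$ and put $D=D_{6N}$. Set $\gamma_j=5j/12$ for $0\le j\le4$, and $\gamma_5=2$. We prove by induction on $j=0,\dots,5$ that

$$k_h\big((j+1)N\big)\le CD\,(h/N)^{\gamma_j}\quad\text{for all } h\le N \text{ divisible by } d^j. \tag{9}$$

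For $h\le N\le n$ we have $k_h(n)\le k_h(N)\le4D$. This covers $j=0$.

Suppose that (9) holds for some $j\le4$, and let $h\le N$ be divisible by $d^{j+1}$. Put $\eta=(20d)^{-6}$. Let $I\ge0$ be the least integer with $2^Ih>\eta N$. Then $2^Ih\le N$. For $0\le i<I$ put

$$h_i=2^ih/d,\qquad L_i=\big\lceil(N/h_i)^{5/6}\big\rceil .$$

The number $h_i$ is divisible by $d^j$. Moreover $L_i\ge(20d)^5\ge100d$, and

$$\sum_{i<I}L_ih_i\le2N\sum_{i<I}(h_i/N)^{1/6}\le\frac{2N\eta^{1/6}}{1-2^{-1/6}}\le N.$$

Define $n_I=(j+1)N$ and $n_i=n_{i+1}+L_ih_i$. Then $n_0\le(j+2)N\le6N$.

Apply (8) with $n_{i+1}$, $h_i$ and $L_i$. We have $L_i^{-1/2}\le(h_i/N)^{5/12}$ and $L_i^{-2}\le(h_i/N)^{5/3}\le(h_i/N)^{\gamma_j}$. With $\gamma=\gamma_j+5/12$, the induction hypothesis therefore gives

$$k_{2^ih}(n_i)\le\tfrac14k_{2^{i+1}h}(n_{i+1})+CD\,(2^ih/N)^{\gamma}.$$

Combining these inequalities, we obtain

$$k_h\big((j+2)N\big)\le4^{-I}\cdot4D+CD\sum_{i<I}4^{-i}(2^ih/N)^\gamma .$$

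Here $4^{-I}\le\eta^{-2}(h/N)^2$. If $j\le3$, then $\gamma=\gamma_{j+1}\le5/3$, and the last sum is at most $5(h/N)^\gamma$. If $j=4$, then $\gamma=2+1/12$, and the sum equals

$$(h/N)^2\sum_{i<I}(2^ih/N)^{1/12}\le18(h/N)^2 .$$

This proves (9) for $j+1$.

For $n\ge6r$, take $N=\lfloor n/6\rfloor$, $j=5$ and $h=r$ in (9). We get $k_r(n)\le k_r(6N)\le CD_n/n^2$.

(b) Put $G=\|F_1-F_0\|$. Since $T$ is nonexpansive, $D_n\le nG$ and $k_h(n)\le2hG$. Write $k_h(\infty)=\lim_nk_h(n)$. Letting first $L$ and then $n$ tend to infinity in (8) gives $k_{dh}(\infty)\le\frac14k_{2dh}(\infty)$ for every $h$. Hence $k_d(\infty)\le4^{-i}\cdot2^{i+1}dG$ for every $i$, and so $k_d(\infty)=0$. ∎

PROOF OF LEMMA 3. Put $\mu=\kappa+D/L^2$. If $\mu=0$, the sequence is affine and the assertion is trivial. Assume that $\mu>0$.

We begin by finding many short intervals on which the second differences are bounded on both sides. Let $m=\lfloor L/4\rfloor$. By Lemma 1,

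$$\|U_{t+1}-U_t-w\|\le10L\mu\quad\text{for } m\le t\le L-m .$$

Let $J=\{m+1,\dots,L-m\}$. The sum $\sum_{t\in J}K_t^1(x)$ telescopes and is at most $20L\mu$ in absolute value. Its positive terms have sum at most $L\mu$. Hence

$$\sum_{t\in J}\|K^1_t\|\le22sL\mu .$$

The set $J$ contains at least $L/(20d)$ disjoint blocks of the form $\{\tau-2d,\dots,\tau+3d-1\}$. Put $M=880sd\mu$. Call a block *good* if the sum of $\|K_t^1\|$ over it is at most $M$. At least $L/(40d)$ blocks are good.

In what follows $1\le i,j\le2d$. By (5), $B_t^{ij}\le4d\kappa\le M$ for $2d\le t\le L-2d$. For a good block, (5) and the inequality $s\le d$ also give

$$\|B^{ij}_t\|\le M\quad\text{for }\tau\le t\le\tau+s. \tag{10}$$

Next we construct a Markov chain $\xi_t$ whose index decreases. Let $\xi_{L-d}$ be a state at which $K^d_{L-d}$ is maximal. Given $\xi_{L-d},\dots,\xi_{t+1}$, let $\xi_t$ have the distribution $Q_t(\xi_{t+1},\cdot)$. By (4) and Jensen's inequality, each process

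$$Y^{ij}_t=\big(B_t^{ij}(\xi_t)+M\big)^+,\qquad t=L-2d,\ L-2d-1,\dots,2d,$$

is a submartingale with values in $[0,2M]$. For a nonnegative submartingale,

$$\mathbf E(Y_t-Y_{t+1})^2\le\mathbf EY_t^2-\mathbf EY_{t+1}^2 .$$

Summing over $t$ and over the $4d^2$ pairs $(i,j)$, we obtain

$$\sum_{i,j}\sum_t\mathbf E\big(Y^{ij}_t-Y^{ij}_{t+1}\big)^2\le16d^2M^2 .$$

Thus there is a good block for which the terms with $\tau\le t<\tau+s$ have sum at most $640d^3M^2/L$. Fix this block, and put

$$\omega=\max_{i,j}\ \max_{\tau\le t,t'\le\tau+s}\big|B^{ij}_t(\xi_t)-B^{ij}_{t'}(\xi_{t'})\big| .$$

By (10), taking the positive part in $Y^{ij}_t$ has no effect at these instants. The Cauchy–Schwarz inequality gives

$$\mathbf E\omega\le\big(640sd^3M^2/L\big)^{1/2}\le C\mu/\sqrt L. \tag{11}$$

Now fix a trajectory. Two of the $s+1$ states $\xi_\tau,\dots,\xi_{\tau+s}$ coincide, say $\xi_{t-g}=\xi_t=y$ with $1\le g\le s$. The number $\nu=d/g$ is an integer. For $|l|\le2\nu$ put

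$$e_l=U_{t+lg}(y)-U_{t+(l-1)g}(y),$$

and for $l\ne0$ put $S_l=(e_l-e_0)/l$. For $1\le l,l'\le2\nu$ we have

$$B_t^{lg,\,l'g}(y)-B_{t-g}^{lg,\,l'g}(y)=(S_{-l}-S_{l'})/g .$$

Hence $|S_{-l}-S_{l'}|\le g\omega$, and any two of the numbers $S_l$ differ by at most $2g\omega$.

For $1\le b\le2\nu$,

$$-K_t^{bg}(y)=\sum_{l=1}^{b}e_l-\sum_{l=0}^{b-1}e_{-l}=\sum_{l=1}^{b}lS_l+\sum_{l=1}^{b-1}lS_{-l}.$$

The coefficients on the right have sum $b^2$, so $-K_t^{bg}(y)/b^2$ is a convex combination of the $S_l$. Comparing $b=\nu$ with $b=2\nu$ gives

$$\big|K^d_t(y)-\tfrac14K_t^{2d}(y)\big|\le2g\nu^2\omega\le2d^2\omega .$$

Recall that $K^h=hB^{hh}$. Replacing $(t,y)$ by $(\tau,\xi_\tau)$ therefore changes $K^d$ by at most $d\omega$ and $K^{2d}$ by at most $2d\omega$. Thus, on every trajectory,

$$K_\tau^d(\xi_\tau)\le\tfrac14K^{2d}_\tau(\xi_\tau)+4d^2\omega. \tag{12}$$

The instant $\tau$ is not random. By (4),

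$$\max_xK^d_{L-d}(x)\le\mathbf EK_\tau^d(\xi_\tau),\qquad K_\tau^{2d}(\xi_\tau)\le\max_xK_{2d}^{2d}(x).$$

Taking expectations in (12) and using (11) proves the lemma. ∎

**5.** Three examples show the limits of these results.

EXAMPLE 1. *The lag $d$ does not suffice in Theorem 2(a).* Let $s=6$, so that $d=60$, and let all one-step rewards be zero. The states $x_+$ and $x_-$ alternate deterministically. Each of the states $y_i$, $i\in\mathbb Z/4\mathbb Z$, has two controls. The first leads to $x_+$ with probability $\theta$ and otherwise to $y_i$. The second leads to $x_-$ with probability $\theta$ and otherwise to $y_{i+1}$.

Let $F_0(x_\pm)=\pm1$, $F_0(y_0)=\theta$, and $F_0(y_i)=0$ for $i\ne0$. Induction shows that the first control attains $TF_n$ for even $n$, that the second attains it for odd $n$, and that

$$F_n(y_i)=1-(1-\theta)^n+\theta(1-\theta)^n\,\mathbf 1\{i+\lfloor n/2\rfloor\equiv0\ (\mathrm{mod}\ 4)\}.$$

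The indicator has period 8, which does not divide 60. Given $n\ge60$, take $\theta=1/n$ and choose $i$ so that the indicator equals 1 at $n$. Then

$$(F_{n+60}-2F_n+F_{n-60})(y_i)\le-2\theta(1-\theta)^n\le-\frac1{2n},$$

whereas $D_n\le1$.

EXAMPLE 2. *The one-step increments need not be asymptotically periodic.* The states $x_0$ and $x_1$ alternate deterministically and give the rewards 2 and 0. The state $z$ is absorbing and gives the reward 0. The state $y$ has controls $j=1,2,\dots$. The control $j$ gives the reward $-4^j$. It leads to $z$ with probability $4^{-j}$, and otherwise to $x_0$ or $x_1$ according as $j$ is even or odd. For $F_0=0$,

$$F_{n+1}(y)=n+\max_j\big\{-4^j-4^{-j}n+(-1)^j(1-4^{-j})\mathbf 1\{n\text{ is odd}\}\big\}.$$

Hence $v(y)=1$, and $n-F_n(y)$ is of order $\sqrt n$. If $n$ stays within a bounded distance of $16^j$ and $j$ is large, the maximum is attained at $j$. For even $n$ of this kind,

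$$F_{n+2}(y)-F_{n+1}(y)=(1-4^{-j})\big(1+(-1)^j\big).$$

These values approach 2 for even $j$ and equal 0 for odd $j$. Thus there is no modulus along whose residue classes the one-step increments converge.

EXAMPLE 3. *Convexity of $T$ is essential.* The map

$$Tf=\Big(f_1+1,\ \ f_2-1,\ \ \frac{f_1+f_2}2+\sin\frac{f_1-f_2}2\Big)$$

is monotone and commutes with the addition of constants. It is therefore the operator of a zero-sum stochastic game with arbitrary action sets (see [12], §3.1). For $F_0=0$ we have $F_{n+1}=(n+1,-n-1,\sin n)$. The averages $F_n/n$ converge, but the increments do not converge for any lag. For games with compact action sets even the averages may diverge [13].

**6.** When $F_n-nv$ is bounded, the first differences are summable as well.

**Theorem 3.** *Under the assumptions of §2, suppose that $B=\sup_n\|F_n-F_0-nv\|$ is finite. Then, with $R=r^2=d^{10}$,*

$$\sum_{n\ge0}\|F_{n+R}-F_n-Rv\|\le CB.$$

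The hypothesis holds for finite control sets [2]. It also holds if $Tf=f+c$ for some vector $f$ and number $c$; in that case $v=c$ and $B\le2\|F_0-f\|$. Together with Corollary 1, the theorem shows that a bounded sequence $F_n-nv$ converges along every residue class modulo $d$. The constant obtained below is doubly exponential in $s$.

For $y,y'\in R^s$ put $\rho(y,y')=\max_x(y'-y)^+(x)$. The next lemma is a one-sided version, with error terms, of the theorem of Stepanov and Teplitskaya on the length of self-contracted curves [14]. The use of a Ramsey-type argument for such curves follows Zolotov [15].

**Lemma 4.** *Let $y_0,\dots,y_m\in R^s$, and write $\rho_{ij}=\rho(y_i,y_j)$. Suppose that $\rho_{ij}\le\Delta$ and $\rho_{i+1,j}\le\rho_{ij}+\varepsilon_i$ for all $i<j$, where $\varepsilon_i\ge0$. Then*

$$\sum_i\rho_{i,i+1}\le C\Big(\Delta+\sum_i\varepsilon_i\Big).$$

PROOF. Adjoin a zero coordinate to all the vectors. Color each pair $i<j$ by a coordinate at which $y_j-y_i$ is maximal. If $(i,j)$ and $(j,l)$ have the same color, then $\rho_{il}\ge\rho_{ij}+\rho_{jl}$.

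Define sets $S_m,S_{m-1},\dots,S_0$, starting from $S_m=\{m\}$. At stage $i<m$, call $j\in S_{i+1}$ *removed* if there is $l\in S_{i+1}$, $l>j$, such that $(i,j)$ and $(j,l)$ have the same color. Choose one such $l$ as the *parent* of $j$. The set $S_i$ consists of $i$ and the elements of $S_{i+1}$ that are not removed.

No $S_i$ contains $i'<j<l$ with $(i',j)$ and $(j,l)$ of the same color, since $j$ would have been removed at stage $i'$. Assign to each $j\in S_i$ the set of colors of the pairs $(j,l)$ with $l\in S_i$, $l>j$. These sets are distinct: for $j<j'$, the color of $(j,j')$ belongs to the set of $j$ but not to that of $j'$. Hence $|S_i|\le N:=2^{s+1}$.

The *life* of $j$ is the set of stages $i$ with $j\in S_{i+1}$. It is the interval $e(j)\le i<j$, where $e(j)$ is the stage at which $j$ is removed, or 0 if $j$ is never removed. Each stage belongs to at most $N$ lives. Put

$$W_j=\sum_{i=e(j)}^{j-1}(\rho_{ij}-\rho_{i+1,j}+\varepsilon_i)=\rho_{e(j),j}+\sum_{i=e(j)}^{j-1}\varepsilon_i .$$

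All terms of the first sum are nonnegative, so $W_j\ge\rho_{j-1,j}$ for $j\ge1$.

Let $l$ be the parent of $j$. The life of $j$ is contained in that of $l$, and $\rho_{e(j),j}\le\rho_{e(j),l}-\rho_{jl}$. Thus $W_j$ is at most the part of the sum $W_l$ taken over the life of $j$. It follows that the children of $l$ have total weight at most $NW_l$.

An index $j\ge1$ and all its ancestors belong to $S_j$, so there are at most $N$ generations. The indices without a parent belong to $S_0$, and each has weight at most $\Delta+\sum\varepsilon_i$. Hence $\sum_jW_j\le N^{N+1}(\Delta+\sum\varepsilon_i)$. ∎

PROOF OF THEOREM 3. Put $H_n=F_n-F_0-nv$ and $z_t=H_{tR}$. It suffices to prove that $\sum_t\|z_{t+1}-z_t\|\le CB$. The other residue classes are then treated by taking $F_1,\dots,F_{R-1}$ as terminal rewards, which at most doubles $B$.

Divide (3), written for $F_n$, by $m$ and let $m\to\infty$. This gives $v\ge Q_tv$ for every $t$. For $m\ge n$, inequality (3) now yields

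$$H_{m+1}-H_{n+1}\le Q_m(F_m-F_n)-(m-n)v\le Q_m(H_m-H_n).$$

Consequently

$$\rho(z_{t+\tau},z_{t'+\tau})\le\rho(z_t,z_{t'})\quad\text{for } t\le t',\ \tau\ge0. \tag{13}$$

Let $\omega_j\le2B$ be the diameter of $\{z_t:2^j\le t\le2^{j+1}\}$. We claim that for $j\ge5$ and $2^j\le t\le2^{j+1}$,

$$\|z_{t+1}-z_t\|\le C2^{-j}\big(\omega_{j-1}+\omega_j+\omega_{j+1}+2^{-j}B\big). \tag{14}$$

Apply Corollary 2 to the admissible sequence $U_i=F_{2^{j-1}R+ir}$, with $w=rv$ and $n=(t-2^{j-1})r$. It bounds the left side of (14) by $C2^{-j}$ times the diameter of the set of vectors $H_m$, where $m$ runs over the multiples of $r$ in $[2^{j-1}R,2^{j+2}R]$. Now apply Corollary 2 to $F_n$ itself, with $w=v$. It shows that each such $H_m$ is within $C2^{-j}B$ of $z_{\lfloor m/R\rfloor}$. This proves (14).

By (14), it remains to bound $\Lambda=\sum_{j\le J}\omega_j$ by $CB$, uniformly in $J$. Let $M\ge5$ be an integer, to be chosen later; the constants $C$ below do not depend on it. Consider integers

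$$1\le t_0<\dots<t_m\le2^{J+1},\qquad t_{i+1}\ge2^Mt_i,$$

and put $y_i=z_{t_i}$. For $l\ge2$ put

$$\Omega_l=\omega_{j-1}+\omega_j+\omega_{j+1}+\omega_{j+2}+2^{-j}B,\qquad\text{where } j=\lfloor\log_2t_l\rfloor .$$

Then $\sum_l\Omega_l\le C(\Lambda+B)$.

Let $l\ge i+2$ and $\tau=t_{i+1}-t_i$. Since $\tau\le2^{-M(l-i-1)}t_l$, inequalities (13) and (14) give

$$\rho(y_{i+1},y_l)\le\rho(y_i,y_l)+\|z_{t_l+\tau}-z_{t_l}\|\le\rho(y_i,y_l)+C2^{-M(l-i-1)}\Omega_l .$$

For $l=i+1$ the left side is zero. Hence Lemma 4 applies with $\Delta=2B$ and

$$\varepsilon_i=C\sum_{l\ge i+2}2^{-M(l-i-1)}\Omega_l,\qquad\sum_i\varepsilon_i\le C2^{-M}(\Lambda+B).$$

The lemma bounds the total rise of every coordinate of $y_i$. The total fall exceeds the total rise by at most $2B$. Therefore

$$\sum_i\|y_{i+1}-y_i\|\le C(B+2^{-M}\Lambda). \tag{15}$$

For $M\le j\le J$ choose $\tau_j\in[2^j,2^{j+1}]$ with $\|z_{\tau_j}-z_{2^{j-M}}\|\ge\omega_j/2$. As $j$ runs through one residue class modulo $2M+1$, the numbers $2^{j-M},\tau_j$ form a sequence to which (15) applies. Summing over the classes gives

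$$\Lambda\le2MB+(2M+1)\,C\,(B+2^{-M}\Lambda).$$

Choose $M$, depending only on $s$, so that $(2M+1)C2^{-M}\le1/2$. Since $\Lambda$ is finite, the required bound follows. ∎

**7.** The lags can be removed when periodicity is excluded uniformly over the controls.

**Theorem 4.** *Under the assumptions of §2, suppose that $p_x(x|a)\ge\alpha>0$ for all $x$ and $a\in A_x$. Then Theorems 1, 2(a) and 3 and Corollary 2 hold with $r=R=1$, with constants depending only on $s$ and $\alpha$. In particular, $F_{n+1}-F_n\to v$ and*

$$\sum_{n\ge1}\|F_{n+1}-2F_n+F_{n-1}\|\le C(s,\alpha)\operatorname{sp}(F_1-F_0).$$

PROOF. In this proof $r=d^5$ as before, and $K_t^h$ refers to the sequence $F_n$. The matrices constructed in §2 have diagonal entries at least $\alpha$.

Fix $t\ge1$. For $m\ge t$ the vector $k_1(t)-K^1_m$ is nonnegative, so (4) gives

$$k_1(t)-K^1_{m+1}\ge\alpha\big(k_1(t)-K^1_m\big).$$

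Put $\beta=\alpha^{2r}$. It follows that $K^1_{t+2r}\le(1-\beta)k_1(t)+\beta K_m^1$ for $t\le m\le t+2r$. By (5), $K^r_{t+r}/r^2$ is a convex combination of these vectors $K^1_m$. Hence

$$k_1(t+2r)\le(1-\beta)k_1(t)+\beta\,k_r(t+r)/r^2 .$$

For $n\ge12r$, iterate this inequality starting from $t=\lfloor n/2\rfloor$. We have $k_1(t)\le k_1(1)\le4D_n$, and Theorem 2(a) bounds $k_r(\lfloor n/2\rfloor)$. Thus

$$k_1(n)\le4D_n(1-\beta)^{\lfloor n/(4r)\rfloor}+CD_n/n^2\le C(s,\alpha)D_n/n^2 .$$

For $2\le n<12r$ the same estimate follows from $k_1(n)\le4D_n$. This is Theorem 2(a) with lag 1, for every terminal reward.

The proofs of Corollary 2 and of Theorems 1 and 3 use the particular value of $r$ only through Theorem 2(a). For $r=1$, the auxiliary sequences in the proof of Theorem 3 are again sequences of iterates of $T$. Those proofs therefore apply without change. ∎
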